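# Empirical convex level sets in dimension three: the $(\log n)^{3/4}$ law and deterministic limit shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex subsets of $\mathbb R^3$ just fail to form a Donsker class. For $n$ independent observations from a density that is continuous on a convex body and vanishes outside it, we prove that the discrepancy over convex sets is almost surely asymptotic to $\kappa\, n^{-1/2}(\log n)^{3/4}$ times a maximal weighted affine surface area. Here $\kappa>0$ is an absolute constant. Earlier bounds placed the exponent of the logarithm between $1/2$ and $1$. We then study the excess mass, minimum volume and maximum probability estimators over all convex sets. If the level set is a polytope and the density is continuous, has bounded support and crosses the level linearly, all three converge at the exact rate $n^{-1/3}(\log n)^{1/2}$. Their magnified errors have non-random limits, which solve concave variational problems. For bounded densities with bounded support, a convex level set and a linear margin condition, the worst-case rate of the excess mass estimator is exactly $n^{-1/4}(\log n)^{3/8}$.

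**MSC:** Primary 62G20, 60F15; secondary 62G05, 52A22.

**Keywords:** Affine surface area, chaining, density level set, excess mass, isotropic discrepancy, minimum volume set.

## 1. Introduction

### 1.1. Three estimators in the critical dimension

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^3$ whose law $P$ has density $f$ with respect to Lebesgue measure $\mu$. Let $P_n$ be the empirical measure and $\mathcal A$ the class of all compact convex sets. Our aim is to find the limiting behavior of the sets obtained by optimizing an empirical criterion over $\mathcal A$.

**Empirical level sets.** Fix $\lambda>0$ and suppose that $L_\lambda=\{f\ge\lambda\}$ is convex. Put $p_\lambda=P(L_\lambda)$ and $v_\lambda=\mu(L_\lambda)$. The excess mass, minimum volume and maximum probability estimators are any sets
$$L_{1,n}\in\arg\max_{A\in\mathcal A}\{P_n(A)-\lambda\mu(A)\},$$
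$$L_{2,n}\in\arg\min_{A\in\mathcal A}\{\mu(A):P_n(A)\ge p_\lambda\},\qquad L_{3,n}\in\arg\max_{A\in\mathcal A}\{P_n(A):\mu(A)\le v_\lambda\}.$$
They exist, since it suffices to compare convex hulls of subsamples.

**Motivation.** Estimators of this kind were developed by Hartigan (1987), Müller and Sawitzki (1991) and Polonik (1995, 1997); see Brunel (2018) for a survey. Berthet and Einmahl (2020) proved limit theorems for the sets themselves. Under Donsker-type and regularity conditions on the class, they showed that the error, magnified by $n^{1/3}$, converges to the argmax of a drifted Wiener process. The rate does not depend on the dimension. Their largest example is the class of planar convex sets, and they leave open which estimator is better.

Their theory does not cover the convex sets of $\mathbb R^3$. Even the order of
$$\mathbb D_n=\sqrt n\,\sup_{A\in\mathcal A}|P_n(A)-P(A)|$$
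appears to have been unknown there. For the uniform law on a cube, the analogous quantity is bounded in probability in the plane (Bolthausen, 1978), and it grows like a power of $n$ in dimension at least four. In dimension three, Stute (1977) proved an upper bound of order $(\log n)^{3/2}$, which chaining with the entropy estimate of Bronshtein (1976) reduces to $\log n$. Dudley (1982) proved a lower bound of order $(\log n)^{1/2}$, up to a power of $\log\log n$. We know of no sharper bounds.

### 1.2. Overview of the results

**The empirical process.** We show that $\mathbb D_n/(\log n)^{3/4}$ converges, and we determine how the limit depends on $f$. The result is local. At the scale $(\log n)^{3/4}$, the supremum of the empirical process near a convex body is a non-random multiple of the body's weighted affine surface area.

**Convergence of random sets.** At a polytope, affine surface area therefore replaces the Wiener process in the limiting argmax. The cube root rate acquires a factor $\sqrt{\log n}$, and the limit sets are deterministic. The minimum volume and maximum probability sets have the same limit. In excess risk they are asymptotically at least as good as the excess mass set, and we characterize when they are strictly better.

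**A multiscale approach.** The averages of the Hessian of a convex function over finer and finer squares form a martingale of nonnegative matrices. To fit the noise at a given scale this martingale has to move, and every move lowers the mean of the concave function $(\det)^{1/4}$. Affine surface area is thus a budget shared among about $\log n$ scales. We compute its optimal allocation.

The exponent $3/4$ is known for planar lower layers and matchings (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). Our use of square-summable approximation errors follows Talagrand (1994). Leading constants for planar curves in white noise were obtained by Otto, Palmieri and Wagner (2025) and Cheng, Otto and Palmieri (2026). Their grouping of scales and passage to a quadratic problem are the closest precedent for our method. Planar limit shapes that maximize affine perimeter occur in Bárány (1999).

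**Organization.** Section 2 fixes the notation and assumptions. Section 3 states and discusses the results, and Section 4 proves them.

## 2. Setup, notation and assumptions

### 2.1. The geometrical framework

**Radial cylinder coordinates.** Take a convex polytope with $0$ in its interior, boundary $S$ and facets $S_i$. Let $d_i$ be the distance from $0$ to the plane of $S_i$. In the cone over $S_i$ write
$$x=\frac{\pi}{1+y/d_i},\qquad \pi\in S_i,\quad y>-d_i .$$
To first order, $y$ is the depth of $x$ below the facet. In the coordinates $(\pi,y)$ the law $P$ has density $w(\pi,y)=f(x)(1+y/d_i)^{-4}$.

A convex body $A$ with $0$ in its interior and gauge $\|\cdot\|_A$ becomes the epigraph $\{y\ge u_A(\pi)\}$, where
$$u_A(\pi)=d_i(\|\pi\|_A-1).$$
This function is convex on the whole plane of $S_i$.

**Affine surface area.** For a nonnegative definite $2\times2$ matrix $H$ put $F(H)=(\det H)^{1/4}$. This function is increasing and concave. For convex $u$, the symbol $\nabla^2u$ inside $F$ denotes the density of the absolutely continuous part of the Hessian measure. For a convex body $A$ with generalized Gauss curvature $k_A$, define
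$$\Omega_f(A)=\int_{\partial A}f^{1/2}k_A^{1/4}=\sum_i\int_{S_i}w(\pi,u_A)^{1/2}F(\nabla^2u_A)\,d\pi. \tag{2.1}$$
For the second equality, parametrize $\partial A$ by $X=\pi/\|\pi\|_A$. The affine area element is the fourth root of the determinant of the matrix with entries $\det(\partial_1X,\partial_2X,\partial_{kl}X)=\pm\|\pi\|_A^{-4}\partial_{kl}u_A$. We set $\Omega_f(A)=0$ if $A$ has empty interior.

### 2.2. The constant $\kappa$

Let $I=(0,1)^2$, and write $|D|$ for the area of $D\subset\mathbb R^2$. For a function $u$ on the plane put
$$\chi_u(x,y)=1\{y\ge u(x)\}-1\{y\ge0\}.$$
Let $W$ be white noise on $\mathbb R^3$ and set $W(u;D)=W(1_{D\times\mathbb R}\chi_u)$. The variance of $W(u;D)-W(v;D)$ is $\int_D|u-v|$. For a finite family $\mathcal F$ and a class $\mathcal V$ define
$$G(\mathcal F;D)=\mathbb E\max_{\phi\in\mathcal F}W(\phi;D),\qquad \Gamma(\mathcal V;D)=\limsup_{N\to\infty}\ \sup_{\mathcal F\subset\mathcal V,\ \log\#\mathcal F\le N}\frac{G(\mathcal F;D)}{(\log N)^{3/4}}.$$
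Our constant is
$$\kappa=3^{-1/4}\,\Gamma\big(\{\phi\in C_c^\infty(I):\|\Delta\phi\|_2\le1\};I\big). \tag{2.2}$$

### 2.3. Condition $H$

Condition $H$ consists of the following two requirements.

* The density $f$ is continuous with bounded support. The set $L_\lambda$ is a convex polytope with $0$ in its interior, and $\{f=\lambda\}=\partial L_\lambda=S$.
* In the coordinates attached to $L_\lambda$, the ratio $|f-\lambda|/|y|$ lies between two positive constants for $0<|y|\le y_0$, where $0<y_0<\min_id_i$. For almost every $\pi$ it has limits $f'_{\rm in}(\pi)$ as $y\downarrow0$ and $f'_{\rm out}(\pi)$ as $y\uparrow0$.

**The limiting criterion.** Let $\mathcal U$ consist of the $u\in L_2(S)$ that are convex on the interior of each facet, and let $\mathcal U^*=\{u\in\mathcal U:\int_Su=0\}$. Put
$$\Omega(u)=\int_SF(\nabla^2u),\qquad \mathcal D(u)=\frac12\int_S\big(f'_{\rm in}u_+^2+f'_{\rm out}u_-^2\big),$$
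$$\Lambda(u)=\kappa_\lambda\Omega(u)-\mathcal D(u),\qquad \kappa_\lambda=(2/3)^{3/4}\kappa\sqrt\lambda .$$

## 3. Main results

### 3.1. The discrepancy over convex sets

**Theorem 3.1.** *We have $0<\kappa<\infty$.*

*(a) If $f\le B$ and $f$ vanishes outside a ball of radius $B$, then $\mathbb E\mathbb D_n\le C_B(\log n)^{3/4}$ for $n\ge2$.*

*(b) If $f$ is continuous on a convex body $K$ and vanishes outside $K$, then, almost surely and in mean,*
$$\frac{\mathbb D_n}{(\log n)^{3/4}}\to\kappa\sup_{A\in\mathcal A,\,A\subset K}\Omega_f(A)\in(0,\infty).$$

### 3.2. Convergence of the three estimators

**Proposition 3.1.** *Under $H$, the functional $\Lambda$ has a unique maximizer $u_1^*$ on $\mathcal U$ and a unique maximizer $u_2^*=u_3^*$ on $\mathcal U^*$. Both are nonzero, and $\mathcal D(u_2^*)\le\mathcal D(u_1^*)$. Equality holds if and only if $\int_Su_1^*=0$, in which case $u_1^*=u_2^*$.*

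**Theorem 3.2.** *Assume $H$ and let $\varepsilon_n=n^{-1/3}(\log n)^{1/2}$. For $j=1,2,3$ and every choice of $L_{j,n}$, the origin is interior to $L_{j,n}$ with probability tending to one, and*
$$\int_S\big|\varepsilon_n^{-1}u_{L_{j,n}}-u_j^*\big|\stackrel{\mathbb P}{\to}0,$$
$$\varepsilon_n^{-1}\mu(L_{j,n}\triangle L_\lambda)\stackrel{\mathbb P}{\to}\int_S|u_j^*|,\qquad \varepsilon_n^{-2}\int_{L_{j,n}\triangle L_\lambda}|f-\lambda|\,d\mu\stackrel{\mathbb P}{\to}\mathcal D(u_j^*).$$

Thus the magnified symmetric difference converges, in measure on $S\times\mathbb R$, to the region between $0$ and the graph of $u_j^*$.

For general convex level sets we determine the worst-case rate of $L_{1,n}$. Let $\mathcal P_B$ consist of the densities in Theorem 3.1(a) for which $L_\lambda\in\mathcal A$ and $\mu(|f-\lambda|\le t)\le Bt$ for $0<t\le\lambda/2$.

**Theorem 3.3.** *Fix $\lambda>0$ and let $\rho_n=n^{-1/4}(\log n)^{3/8}$. For every sufficiently large $B$ there are $c,C>0$ such that, for large $n$,*
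$$c\rho_n\le\sup_{f\in\mathcal P_B}\mathbb E\,\mu(L_{1,n}\triangle L_\lambda)\le C\rho_n .$$
*The lower bound is attained along a uniformly Lipschitz sequence of densities.*

### 3.3. Discussion and examples

**Uniform laws.** For the uniform law on a convex body, the affine isoperimetric inequality shows that the limit in Theorem 3.1 is at most $\kappa\sqrt{12\pi}$. Ellipsoids attain this value.

**Which estimator is better?** Suppose that $H$ holds and $f(x)=h(\|x\|_{L_\lambda})$. Adding a constant to $u$ on one facet leaves $\Omega(u)$ unchanged. Optimality of $u_1^*$ therefore gives
$$|h'(1-)|\int_S(u_1^*)_+=|h'(1+)|\int_S(u_1^*)_- .$$
If $h$ is differentiable at $1$, all three estimators have the same limit. If the one-sided derivatives differ, $L_{2,n}$ and $L_{3,n}$ have strictly smaller limiting excess risk than $L_{1,n}$.

**The cost of using all convex sets.** For uniformly Lipschitz densities in $\mathcal P_B$, maximizing the excess mass over a Hausdorff $n^{-1/4}$-net attains the rate $n^{-1/4}$, by the usual sieve argument (compare Tsybakov, 1997). The logarithm in Theorem 3.3 is therefore a real loss. The idea of testing an estimator on targets with many flat pieces comes from work on convex regression by Kur, Gao, Guntuboyina and Sen (2024).

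We do not determine the numerical value of $\kappa$, nor the rate at a fixed level set with smooth boundary.

## 4. Proofs

Write $a_m=(\log m)^{3/4}$. For a parallelogram $R$, let $3R$ be its concentric threefold dilate. Let $\mathcal K$ be the class of convex functions on $3I$ with $\int_{3I}|u|\le1$. On compact subsets of $3I$, their values, Lipschitz constants and Hessian masses are uniformly bounded.

Given a Poisson process $\Pi$ on $\mathbb R^3$ with intensity $mw$, put $Z_m=m^{-1/2}(\Pi-mw\mu)$ and define $Z_m(u;D)$ as we did for $W$. We call the process *homogeneous* if $w\equiv1$. Its law is then invariant under every fixed shear $(x,y)\mapsto(x,y+g(x))$. Under an affine map that divides volumes by $v$, the process $Z_m$ becomes $\sqrt v\,Z_{mv}$.

We use four standard Gaussian facts.

* **(G1)** $G(\mathcal F;D)$ is increasing and subadditive in $D$, and $G(t\mathcal F;D)=\sqrt t\,G(\mathcal F;D)$ for $t>0$.
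* **(G2)** If each $\phi\in\mathcal F$ is split as $\phi'+\phi''$, then $G(\mathcal F;D)\le G(\{\phi'\};D)+G(\{\phi''\};D)$. This follows from the triangle inequality in $L_1$ and the Sudakov–Fernique comparison with $W(\phi')+W'(\phi'')$, where $W'$ is an independent copy of $W$.
* **(G3)** If all members of $\mathcal F$ have $L_1$ norm at most $v$, then $G\le(2v\log\#\mathcal F)^{1/2}$. If $\mathcal F$ is divided into $r$ subfamilies, its expected maximum exceeds the largest of theirs by at most $C(v\log r)^{1/2}$. The latter also holds with deterministic penalties.
* **(G4)** On a fixed bounded domain, $G$ is bounded over the subfamilies of a bounded subset of $C^3$, because Dudley's entropy integral converges.

### 4.1. Nets and chaining

**Lemma 4.1.** *Let $\mathcal V$ and $D_0$ be of one of the following kinds.*

*(a) $D_0$ is a two-dimensional square torus and $\mathcal V=\{T\nu:\|\nu\|_{TV}\le1\}$. Here $T$ is a fixed Fourier multiplier that kills constants and whose symbol is smooth off $0$ and homogeneous of degree $-2$.*

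*(b) $D_0\subset\mathbb R^2$ is compact, and on a neighborhood of $D_0$ the members of $\mathcal V$ have bounded $L_1$ norms and Hessians of bounded total mass.*

*Then there are finite sets $\mathcal T_k\subset L_2(D_0)$, with $\mathcal T_0=\{0\}$ and $\log\#\mathcal T_k\le C4^k$, such that*
$$\sup_{u\in\mathcal V}\sum_{k\ge0}\big(4^k\operatorname{dist}_{L_2}(u,\mathcal T_k)\big)^2\le C .$$

*Proof.* In case (b), multiply by a smooth cutoff and view the product on a large torus. It is a bounded constant plus $\Delta^{-1}\nu$, with $\|\nu\|_{TV}\le C$. The constant can be approximated within $8^{-k}$ using $C8^k$ values. So it suffices to treat (a), on the unit torus.

Expand $u=T\nu=\sum_{j,i}8^{-j}c_{ji}\psi_{ji}$ in the orthonormal periodized Meyer wavelets. At level $j$ there are $3\cdot4^j$ of them, attached to dyadic squares $Q_{ji}$ of side $2^{-j}$. The map $\nu\mapsto(c_{ji}1_{Q_{ji}})_{j,i}$ is bounded from $L_2$ to $L_2(\ell_2)$. Also $c_{ji}=\int h_{ji}\,d\nu$, where $h_{ji}=8^jT^*\psi_{ji}$ satisfies
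$$|h_{ji}|+2^{-j}|\nabla h_{ji}|\le C4^j\big(1+2^j\operatorname{dist}(\cdot,Q_{ji})\big)^{-5}.$$
The map is therefore a vector-valued Calderón–Zygmund operator and has weak type $(1,1)$; see Stein (1993, Chapter I). This extends to measures by smoothing and Fatou's lemma. Hence $(\sum c_{ji}^21_{Q_{ji}})^{1/2}$ is bounded in $L_p$ for $p=4/5$. The reverse Minkowski inequality in $L_{p/2}$ gives
$$\sum_jb_j^2\le C,\qquad\text{where } b_j=\Big(4^{-j}\sum_i|c_{ji}|^p\Big)^{1/p}.$$

Let $\beta_k$ be the least power of two above $2^{-k}+\max_jb_j2^{-|j-k|/4}$. Then $\sum_k\beta_k^2\le C$, and $\beta_k$ takes at most $k+C$ values. Fix $k$, put $\tau=\beta_k8^{-k}$, and round $t_{ji}=8^{-j}c_{ji}/\tau$ toward zero to an integer $z_{ji}$. For $j>k$,
$$\sum_i|t_{ji}|^p=4^j(8^{k-j}b_j/\beta_k)^p\le4^k2^{-(j-k)/5}. \tag{4.1}$$
Since $|t-z|^2\le\min(1,|t|^p)$, we get
$$\Big\|u-\tau\sum z_{ji}\psi_{ji}\Big\|_2^2\le C4^k\tau^2=C(4^{-k}\beta_k)^2 .$$

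It remains to count the arrays $z$. For $j\le k$, Jensen's inequality gives $\sum_i\log(1+|z_{ji}|)\le C4^j(1+k-j)$. Put $s_j=3+3(j-k)_+$. Together with (4.1) this yields $\sum_{j,i}s_j\log(1+|z_{ji}|)\le C4^k$. The number of such integer arrays is at most
$$e^{C4^k}\prod_{j,i}\sum_{z\in\mathbb Z}(1+|z|)^{-s_j}\le\exp\Big(C4^k+C\sum_j4^j2^{-s_j}\Big)\le e^{C'4^k}.$$
In particular $\mathcal V$ is bounded in $L_2$, so we may take $\mathcal T_0=\{0\}$. $\square$

**Lemma 4.2.** *(a) In the setting of Lemma 4.1, $\Gamma(\mathcal V;D)\le C|D|^{1/4}$ for measurable $D\subset D_0$.*

*In (b)–(d), assume $w\le1$. The constants are absolute.*

*(b) Let $R$ be a parallelogram and $D\subset R$ measurable. Taking the supremum over convex $u$ on $3R$ with $\int_{3R}|u|\le v$, we have*
$$\mathbb E\sup_u|Z_m(u;D)|\le C\sqrt v\,\big\{1+(|D|/|R|)^{1/4}\log^{3/4}(2+mv)\big\}.$$

*(c) Suppose that $u\mapsto\bar u$ takes at most $e^N$ values on a subclass of $\mathcal K$, and that $\int_I|u-\bar u|\le\delta$, where $m^{-1/2}\le\delta\le1$. On this subclass,*
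$$\mathbb E\sup_u|Z_m(u;I)-Z_m(\bar u;I)|\le C\big\{\log^{3/4}(2\delta\sqrt m)+\sqrt{\delta N}+N/\sqrt m\big\}.$$

*(d) For every convex body $K$,*
$$\mathbb E\sup_{A\in\mathcal A,\,A\subset K}|Z_m(A)|\le C\mu(K)^{1/2}\log^{3/4}(2+m\mu(K)).$$

*Proof.* By affine scaling, take $R=I$ and $v=1$ in (b). We may assume $m\ge2$, since otherwise counting points suffices.

By Lemma 4.1 and Cauchy–Schwarz, $\chi=1_{D\times\mathbb R}\chi_u$ has approximations $\chi_k$ with $\chi_0=0$ and
$$\|\chi-\chi_k\|_1\le|D|^{1/2}4^{-k}\beta_k,\qquad\sum_k\beta_k^2\le C.$$
Each $\chi_k$ comes from a set of $e^{C4^k}$ functions with values in $\{-1,0,1\}$. Let $t\ge1$. By Bernstein's inequality, with probability at least $1-e^{-t}$ all possible links satisfy
$$|Z_m(\chi_k-\chi_{k-1})|\le Ct\big\{(4^k\|\chi_k-\chi_{k-1}\|_1)^{1/2}+4^k/\sqrt m\big\}.$$
Hölder's inequality gives
$$\sum_{k=k_0}^{k_1}\beta_k^{1/2}\le C(k_1-k_0+1)^{3/4}. \tag{4.2}$$

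Stop the chain when $4^{k_1}\asymp\sqrt m$. By Bronshtein's theorem, bounded Lipschitz convex functions on $I$ admit $e^{C/\epsilon}$ brackets of $L_1$ size $\epsilon$, and so do convex subsets of the unit cube; see Dudley (2014, Chapter 8). Take $\epsilon=m^{-1/2}$. Then $Z_m(\chi)$ lies, up to an error of $1$, between the values at the two ends of its bracket. The links from these ends to $\chi_{k_1}$ cost at most $Ct$. Integrating over $t$ proves (b).

For (c), start the chain at $4^{-k_0}\asymp\delta$ and add one link from $\chi_{k_0}$ to $\chi_{\bar u}$. It has variance at most $C\delta$ and at most $e^{N+C/\delta}$ possible values.

For (a), use the Gaussian tail bound, which has no second term. Stop at $4^{k_1}\asymp N$ and link to the members of $\mathcal F$ themselves.

For (d), John's theorem and affine scaling reduce the claim to the unit cube. It suffices to construct approximations $\chi_k$ of $1_A$ as above, with $|D|$ replaced by $1$. Let $k_A$ be the least $k\ge1$ with $8^{-k}\le\mu(A)$. For $k<k_A$ use the empty set.

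For $k\ge k_A$, round the affine map that defines the John ellipsoid of $A$. This gives a map $M$, from a list of at most $e^{Ck_A}$ maps with bounded determinants, such that $M^{-1}A$ lies between the centered balls of radii $1/2$ and $4$. Its gauge is convex and locally bounded on each of the six face planes of $[-1,1]^3$. Approximate these six functions using Lemma 4.1, and truncate the approximations to $[1/4,4]$. They define a star-shaped set whose image under $M$ differs from $A$ by volume at most $C4^{-k}\beta_k$. There are at most $e^{C4^k}$ such images. $\square$

### 4.2. Comparison and concentration

**Lemma 4.3.** *Let $w\le1$, let the members of $\mathcal F$ be bounded by $B$, and put $X=\sup_{\phi\in\mathcal F}\{\pm Z_m(\phi;I)+c_\phi\}$ for constants $c_\phi$ bounded above. Then*
$$\mathbb Ee^{t(X-\mathbb EX)}\le e^{C_Bt^2},\qquad|t|\le\sqrt m. \tag{4.3}$$
*If the process is homogeneous and $\log\#\mathcal F\le N$, replacing $\pm Z_m$ by $W$ changes $\mathbb EX$ by at most $C_BN^{2/3}m^{-1/6}$.*

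*Proof.* Only points in $I\times[-B,B]$ matter, and adding one changes $X$ by at most $m^{-1/2}$. Reveal the points at independent uniform times. The Doob martingale of $X$ has jumps at most $m^{-1/2}$ and predictable variation at most $2B$. Bennett's exponential bound gives (4.3).

The comparison is Lindeberg's argument with a smoothed maximum, as in Chatterjee (2005). Replace the maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$, at a cost of $N/\beta$. The third derivatives of this function, in directions with coordinates bounded by one, are at most $C\beta^2$. Interpolate along $\sqrt{1-s}\,W\pm\sqrt s\,Z_{sm}$, with independent summands. The second-order terms of the two generators cancel, so the expectation has derivative at most $C_B\beta^2m^{-1/2}$ in absolute value. Take $\beta=N^{1/3}m^{1/6}$. $\square$

The proof of (4.3) applies to any supremum over sets in a fixed bounded region. Such a supremum is therefore within $O_{\mathbb P}(1)$ of its mean. We use this without comment to turn bounds on means into bounds that hold with probability tending to one.

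### 4.3. One block of scales

For symmetric matrices $E$ near $0$, with $|E|$ the Frobenius norm,
$$F(\mathrm{Id}+E)=1+\tfrac14\operatorname{tr}E-q(E)+O(|E|^3),\qquad q(E)=\tfrac18|E|^2-\tfrac1{32}(\operatorname{tr}E)^2. \tag{4.4}$$
The form $q$ is positive definite. For periodic or compactly supported $\phi$ we have $\int q(\nabla^2\phi)=\frac3{32}\int(\Delta\phi)^2$. By (2.2) and (G1),
$$\omega:=\Gamma\Big(\Big\{\phi\in C_c^\infty(I):\int q(\nabla^2\phi)\le1\Big\};I\Big)=2^{5/4}\kappa .$$
This is finite by Lemma 4.2(a).

**Lemma 4.4.** *Let $D$ be an open parallelogram and $\mathcal V$ a bounded subset of $L_1(D)$. Suppose that each $\phi\in\mathcal V$ satisfies $\nabla^2\phi=E_1+E_2$, with $\int_Dq(E_1)\le s$ and $\int_D|E_2|\le e$. Then, for compact $D'\subset D$ and an absolute constant $C$,*
$$\Gamma(\mathcal V;D')\le\omega|D|^{3/4}s^{1/4}+C|D|^{1/2}e^{1/2}.$$

*Proof.* First let $D=I$, and regard $E_1,E_2$ as periodic. Let $TE$ be the periodic mean-zero solution $\psi$ of
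$$3\Delta^2\psi=4\sum_{k,l}\partial_{kl}E_{kl}-\Delta\operatorname{tr}E .$$
Then $\nabla^2TE$ is the projection of $E$ onto periodic Hessians, orthogonal for $\int q$. The components of $T$ are multipliers as in Lemma 4.1. Write $\phi=TE_1+TE_2+\phi_3$ and apply (G2).

The functions $\phi_3$ are biharmonic in $I$ and bounded in $L_1$. They are thus bounded in $C^3$ near $D'$, and contribute nothing to $\Gamma$ by (G4). The functions $TE_2$ contribute at most $C\sqrt e$ by Lemma 4.2(a).

We have $\int q(\nabla^2TE_1)\le s$. The frequencies of $TE_1$ below a fixed $R$ contribute nothing, by (G4). The remaining part has energy at most $s$ and $H^1$ norm $O(1/R)$. Multiply it by a fixed cutoff in $C_c^\infty(I)$ with values in $[0,1]$ that equals $1$ on $D'$. The product lies in $H_0^2(I)$ and has energy at most $s+O(1/R)$. Since $C_c^\infty(I)$ is dense in $H_0^2(I)$, letting $R\to\infty$ gives the contribution $\omega s^{1/4}$. By scaling, the lemma holds for every square.

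In general, cover $D'$ by finitely many grid squares $Q_i$ whose closures lie in $D$. Divide $\mathcal V$ into finitely many classes that fix $s_i=\int_{Q_i}q(E_1)$ and $e_i=\int_{Q_i}|E_2|$ up to an arbitrarily small error. By (G3) it suffices to treat one class. Thin frames around the grid lines contribute arbitrarily little, by Lemma 4.2(a). The rest contributes at most $\sum_i(\omega|Q_i|^{3/4}s_i^{1/4}+C|Q_i|^{1/2}e_i^{1/2})$. Hölder's inequality finishes the proof. $\square$

For smooth $v\in\mathcal K$ and an integer $b$, let $H$ be the average of $\nabla^2v$ on $I$. Let $H^+$ be the step function of its averages on the $b^2$ subsquares of side $1/b$. Define the Jensen defect
$$\operatorname{def}(v)=F(H)-\int_IF(H^+)\ge0.$$

**Lemma 4.5.** *For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds with*
$$\Psi(x,z)=(\omega+\epsilon)x^{3/4}z^{1/4}+C_\epsilon z.$$
*For fixed $c$, uniformly over families $\mathcal F$ of smooth members of $\mathcal K$ with $\log\#\mathcal F\le cb^2\log b$,*
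$$\mathbb E\max_{v\in\mathcal F}\big\{W(v;I)-(2\log b)^{3/4}\Psi(F(H),\operatorname{def}(v))\big\}\le o(a_b),\qquad b\to\infty .$$

*Proof.* Fix $\delta>0$. Assign to $v$ a positive definite matrix $\bar H$ and a number $z$, both from finite lists independent of $b$, such that
$$0\le\bar H-H\le\delta\,\mathrm{Id},\qquad z-\delta\le F(\bar H)-\int_IF(H^+)\le z .$$
By (G3) we may assume that $\bar H$ and $z$ are constant on $\mathcal F$. Replacing $\Psi(F(H),\operatorname{def}(v))$ by $\Psi(F(\bar H),z)$ causes an error that vanishes uniformly as $\delta\to0$.

Put $E=\bar H^{-1/2}(H^+-H)\bar H^{-1/2}$ and $s=z/F(\bar H)$. Then $\int_IE=0$ and $\mathrm{Id}+E\ge\bar H^{-1/2}H^+\bar H^{-1/2}$. So the convex function
$$\mathcal B(E)=1+\tfrac14\operatorname{tr}E-F(\mathrm{Id}+E)$$
satisfies $\int_I\mathcal B(E)\le s$. Given $\epsilon'>0$, (4.4) provides $t>0$ such that $q\le(1+\epsilon')\mathcal B$ for $|E|\le t$. By convexity along rays, $|E|\le C_{\epsilon'}\mathcal B(E)$ for $|E|>t$. Splitting at $|E|=t$ gives
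$$E=E_1+E_2,\qquad\int_Iq(E_1)\le(1+\epsilon')s,\qquad\int_I|E_2|\le C_{\epsilon'}s. \tag{4.5}$$

Let $\gamma$ be an even smooth mollifier of radius $R/b$, with $R$ fixed. On $I'=(\delta,1-\delta)^2$ set $\phi=\gamma*(v-\frac12x^{\mathsf T}Hx)$. The function $v-\gamma*v$ has $L_1(I')$ norm at most $C(R/b)^2$, so it contributes $O(\sqrt{\log b})$ to $G$ by (G3). The function $\gamma*v-\phi$ is a bounded quadratic polynomial and contributes $O(1)$. Since $\nabla^2v-H^+$ has mean zero on every subsquare,
$$\big\|\nabla^2\phi-\gamma*(H^+-H)\big\|_{L_1(I')}\le C/R .$$

Convolution preserves the bounds (4.5). Change variables to $\bar H^{1/2}x$, which multiplies areas by $F(\bar H)^2$ and $G$ by $F(\bar H)$. The functions $\phi$ now lie in a class of the kind in Lemma 4.4 that does not depend on $b$. Apply that lemma on the image of $[2\delta,1-2\delta]^2$, and apply Lemma 4.2(a) to $v$ on the rest of $I$. We obtain
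$$\limsup_{b\to\infty}\frac{G(\mathcal F;I)}{(2\log b)^{3/4}}\le F(\bar H)\Big\{\omega\big((1+\epsilon')s\big)^{1/4}+C\big(C_{\epsilon'}s+C_{\bar H}/R\big)^{1/2}\Big\}+C\delta^{1/4}.$$
Let $R\to\infty$. Young's inequality gives $C(C_{\epsilon'}s)^{1/2}\le\epsilon's^{1/4}+C'_{\epsilon'}s$. For $\epsilon'$ small in terms of $\epsilon$, the bound is therefore at most $\Psi(F(\bar H),z)+C\delta^{1/4}$. Now let $\delta\to0$. $\square$

### 4.4. Sharp bounds for convex graphs

**Lemma 4.6.** *For the homogeneous process, with the supremum taken over smooth $u\in\mathcal K$,*
$$\sup_u\Big\{a_m^{-1}|Z_m(u;I)|-\kappa F\Big(\int_I\nabla^2u\Big)\Big\}\le o_{\mathbb P}(1).$$*Proof.* Fix a large integer $M$, and put $b=\lfloor m^{1/(4M)}\rfloor$ and $J=M-2$. Generation $j$ is the partition of $I$ into squares of side $b^{-j}$.

*Step 1: affine approximations.* For a square $Q$ of generation $1\le j\le J$, set
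$$\tau_Q=\Big\lceil C_0\Big(1+|Q|^{-1}\int_{3Q}\Delta u\Big)\Big\rceil .$$
If $C_0$ is large enough, Poincaré's inequality provides an affine $g_Q$, with coefficients in $m^{-1}\mathbb Z$, such that
$$\int_{3Q}|u-g_Q|\le\tau_Q|Q|^2 .$$
Set $\tau_I=1$ and $g_I=0$. As $u$ varies, $(Q,g_Q,\tau_Q)$ takes at most $m^C$ values. For the children $Q'$ of $Q$ we have $\sum_{Q'}|Q'|\tau_{Q'}\le C|Q|\tau_Q$. In each generation $\sum_Q|Q|\tau_Q\le C$. The function $g_j$ that equals $g_Q$ on each square of generation $j$ thus satisfies $\|u-g_j\|_1\le Cb^{-2j}$.

*Step 2: one square.* Fix a triple $(Q,g_Q,\tau_Q)$ of generation $j<J$. Map $Q$ to $I$, subtract $g_Q$, and divide heights by $\tau_Q|Q|$. Then $u$ becomes some $v\in\mathcal K$, and $g_{j+1}$ becomes a piecewise affine $\hat v$ with $\|v-\hat v\|_{L_1(I)}\le Cb^{-2}$. In particular $|\hat v|\le C$. There are at most $\exp(Cb^2\log m)$ possible $\hat v$. The noise becomes $\sqrt{\tau_Q}|Q|Z_{m'}$, where $m'=m\tau_Q|Q|^2\ge b^{12}$.

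For each $\hat v$ choose one corresponding $v$ whose penalty in Lemma 4.5 is within $1$ of the infimum. Replacing $W(v;I)$ by $W(\hat v;I)$ in that lemma costs $O(\sqrt{\log m})$. Replacing $W$ by $\pm Z_{m'}$ costs $O((b^2\log m)^{2/3}b^{-2})=o(1)$, by Lemma 4.3.

By (4.3), a deviation of size $\eta a_b$ has probability at most $\exp(-c\eta^2a_b^2)$. This is smaller than every power of $1/m$, so we may take a union over all triples. Let $H_Q$ be the average Hessian of $u$ on $Q$, and $\operatorname{def}_Q$ its Jensen defect relative to the children of $Q$. For every $\eta>0$, with probability tending to one, all $u$, $j$ and $Q$ satisfy
$$|Z_m(g_{j+1};Q)-Z_m(g_j;Q)|\le(2\log b)^{3/4}|Q|\big\{\Psi(F(H_Q),\operatorname{def}_Q)+\eta\sqrt{\tau_Q}\big\}. \tag{4.6}$$
Here we used that $F$ and $\Psi$ are homogeneous of degrees $1/2$ and $1$.

*Step 3: summation.* Let $\Phi_j=\sum_Q|Q|F(H_Q)$, summed over generation $j$. Then
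$$\theta_j:=\Phi_j-\Phi_{j+1}=\sum_Q|Q|\operatorname{def}_Q\ge0 .$$
Since $\sum_j\Phi_{j+1}^3\theta_j\le\Phi_0^4/4$, Hölder's inequality gives
$$\sum_{j<J}\Phi_j^{3/4}\theta_j^{1/4}\le\sum_{j<J}\big\{(\Phi_{j+1}^3\theta_j)^{1/4}+\theta_j\big\}\le\big(2^{-1/2}M^{3/4}+1\big)\Phi_0 .$$
Sum (4.6) over $Q$, using Hölder's inequality again, and then over $j$. As $2\log b\le(\log m)/(2M)$ and $\Phi_0\le C$,
$$a_m^{-1}|Z_m(g_J;I)|\le2^{-5/4}(\omega+\epsilon)\Phi_0+C'_\epsilon M^{-3/4}+CM^{1/4}\eta .$$
Finally, Lemma 4.2(c), with $\delta=Cb^{-2J}$ and $N=Cb^{2J}\log m$, gives
$$\mathbb E\sup_u|Z_m(u;I)-Z_m(g_J;I)|\le\big(CM^{-3/4}+o(1)\big)a_m .$$
Let $\eta\to0$, then $M\to\infty$, then $\epsilon\to0$. $\square$

**Lemma 4.7.** *We have $\kappa>0$. Let the process be homogeneous, and let $u_0$ be smooth with $\nabla^2u_0>0$ on a closed square $D$. Fix a sign, $\theta\in(0,1/4)$ and $\epsilon>0$. There are random smooth $\varphi_m$, supported in the interior of $D$, with $\nabla^2(u_0+\varphi_m)>0$ and $\|\varphi_m\|_\infty=o(m^{-2\theta})$, such that with probability tending to one*
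$$\pm\{Z_m(u_0+\varphi_m;D)-Z_m(u_0;D)\}\ge a_m\Big\{\kappa(1-4\theta)^{3/4}\int_DF(\nabla^2u_0)-\epsilon\Big\}.$$

*Proof.* Fix a small $\eta>0$, an integer $b\ge2$, a number $N\ge1$ and a finite $\mathcal F\subset C_c^\infty(I)$ such that
$$G:=G(\mathcal F;I)>0,\qquad\log\#\mathcal F\le N,$$
$$\int q(\nabla^2\phi)\le1,\qquad\|\nabla^3\phi\|_2^2\le N\qquad(\phi\in\mathcal F).$$
By the Sobolev inequality, the members of $\mathcal F$ are bounded by an absolute constant. In this proof $C$ depends only on $u_0$ and $D$, and $C_\eta$ also on $\eta$. The symbols $O$ and $o$ refer to $m\to\infty$ with all these data fixed.

*Step 1: construction.* Choose $r_0\asymp m^{-\theta}$ dividing the side of $D$, and put $r_j=r_0b^{-j}$. Let $J$ be the largest index with $r_J\ge m^{-1/4}\log m$, so that
$$J\sim\frac{(1-4\theta)\log m}{4\log b}.$$
Set $J'=(1+\eta)J$ and $\sigma_j=\{4(J'-j)\}^{-1/2}$ for $j<J$.

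Given $u_j$, divide $D$ into squares $Q$ of side $r_j$, with average Hessians $H_Q$. Call $Q$ *active* if $\eta^6\mathrm{Id}\le H_Q\le\eta^{-2}\mathrm{Id}$. By a fixed rule, pack each active square with disjoint parallelograms $x_i+tr_jH_Q^{-1/2}I$ that cover at least a fraction $1-\eta$ of it. This is possible for a small $t=t(\eta)$. On each parallelogram add to $u_j$ the function
$$\sigma_j(tr_j)^2\,\phi\big(H_Q^{1/2}(x-x_i)/(tr_j)\big),$$
choosing $\phi\in\mathcal F$ to maximize the increment of $\pm Z_m$. This defines $u_{j+1}$. Put $\varphi_m=u_J-u_0$. Its supremum norm is $O(J^{-1/2}r_0^2)=o(m^{-2\theta})$.

*Step 2: the remaining affine area.* The estimates of this step hold for every sequence of choices. Summing over earlier generations gives
$$r_j\|\nabla^3u_j\|_\infty=O(J^{-1/2}),\qquad r_j\|\nabla^3u_j\|_2\le J^{-1/2}\{C_\eta\sqrt N/b+o(1)\}. \tag{4.7}$$
On an active square, both $\nabla^2u_j$ and $\nabla^2u_{j+1}$ therefore equal $H_Q+O(J^{-1/2})$. So all Hessians stay positive definite for large $m$.

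Put $\Phi_j=\int_DF(\nabla^2u_j)$ and $\Phi_j'=\sum_{Q\text{ active}}|Q|F(H_Q)$. On an inactive square, $F(H_Q)\le\eta(1+\operatorname{tr}H_Q)$. Also $\int_D\Delta u_j=\int_D\Delta u_0$. With Jensen's inequality this yields
$$\Phi_j-C\eta\le\Phi_j'\le\Phi_j+o(1). \tag{4.8}$$

On a parallelogram write $\nabla^2u_j=H_Q^{1/2}(\mathrm{Id}+V)H_Q^{1/2}$. The increment of $V$ is $E=\sigma_j\nabla^2\phi$. By (4.4), with $q(\cdot,\cdot)$ the associated bilinear form,
$$F(\mathrm{Id}+V+E)-F(\mathrm{Id}+V)=\tfrac14\operatorname{tr}E-q(E)-2q(V,E)+O(J^{-3/2}).$$
The first term has mean zero, and $q(E)$ has mean at most $\sigma_j^2$. Bound the sum of the cross terms by Cauchy–Schwarz, Poincaré's inequality on the squares $Q$, and (4.7). The result is
$$\Phi_{j+1}\ge(1-\sigma_j^2)\Phi_j-\{C_\eta\sqrt N/b+o(1)\}/J .$$
Iterating,
$$\Phi_j\ge(1-j/J')^{1/4}\Phi_0-C_\eta\sqrt N/b-o(1). \tag{4.9}$$

*Step 3: the gain.* Fix one possible value of $u_j$, regarded as a deterministic function. By shear invariance, the gain obtainable from it at step $j$ is $Y_j=\sum_i\alpha_i\xi_i$. Here $\alpha_i$ is $\sqrt{\sigma_j}F(H_Q)$ times the area of the $i$th parallelogram. The $\xi_i$ are independent, each distributed as $\max_{\mathcal F}\pm Z_{m'}(\phi;I)$ with
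$$m'=m\sigma_j(tr_j)^4/F(H_Q)^2\to\infty .$$
Lemma 4.3 gives
$$\mathbb EY_j\ge(1-\eta)(G-o(1))\sqrt{\sigma_j}\,\Phi_j',$$
$$\mathbb P\big(Y_j<\mathbb EY_j-x\sqrt{\sigma_j}\big)\le\exp(-x^2r_j^{-2}/C_\eta),\qquad0<x\le1 .$$

The number of possible values of $u_j$ is at most $\exp(C_\eta Nb^{-2}r_j^{-2})$. Take $x=\eta\min(1,G)$ and $b=\lceil R\sqrt N\rceil$, with $R$ large in terms of $\eta$, $u_0$, $D$ and $\min(1,G)$. A union bound shows that, with probability tending to one, none of these deviations occurs for any $j$ or any possible $u_j$. This covers the random sequence actually constructed.

Now $\sqrt{\sigma_j}(1-j/J')^{1/4}=(4J')^{-1/4}$ and $\sum_j\sqrt{\sigma_j}\le CJ^{3/4}$. By (4.8) and (4.9), the total gain is at least
$$a_m\,G\Big(\frac{1-4\theta}{4\log b}\Big)^{3/4}\big(2^{-1/2}\Phi_0-C\eta\big). \tag{4.10}$$

*Step 4: the choice of $\mathcal F$.* First take $\mathcal F=\{0,\phi\}$ with $\phi\ne0$, let $D=\bar I$, and let $u_0$ be a small multiple of $|x|^2$. For small $\eta$, (4.10) is a positive multiple of $a_m$. Lemma 4.6 then forces $\kappa>0$.

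Return to general $u_0$. For arbitrarily large $N_0$ there is a family of energy at most $1$ with $\log\#\mathcal F\le N_0$ and $G\ge(\omega-\eta)(\log N_0)^{3/4}$. Mollify its members at scale $N_0^{-1/2}$. This does not increase the energy and makes $\|\nabla^3\phi\|_2^2\le CN_0$. It moves each member by at most $C/N_0$ in $L_1$, so it changes $G$ by at most a constant. Rescaling by factors that tend to $1$ as $N_0\to\infty$ restores the support and energy conditions.

The construction applies with $N=CN_0$. Since $G\ge1$ for large $N_0$, the number $R$ does not depend on $N_0$, and $\log b\sim\frac12\log N_0$. As $N_0\to\infty$ and then $\eta\to0$, the lower bound (4.10), divided by $a_m$, becomes $2^{-5/4}\omega(1-4\theta)^{3/4}\Phi_0$. $\square$

**Lemma 4.8.** *Let $u_0$ be bounded and convex on a bounded open convex set $U$, and let $D\subset U$ be a compact polygon. Let the intensity be $mw_m$, where $w_m$ converges uniformly to a continuous $w$ on a neighborhood of the graph of $u_0$ over $D$. Put*
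$$\Omega_0=\int_Dw(x,u_0(x))^{1/2}F(\nabla^2u_0)\,dx,$$
*and fix $\eta>0$.*

*(a) There is $\delta>0$ such that, with probability tending to one, all convex $u$ with $\sup_U|u-u_0|\le\delta$ satisfy*
$$|Z_m(u;D)-Z_m(u_0;D)|\le(\kappa\Omega_0+\eta)a_m .$$

*(b) If $u_0$ is smooth and $\nabla^2u_0>0$, then Lemma 4.7 holds for this $D$ and this intensity, with $\Omega_0$ in place of $\int_DF(\nabla^2u_0)$.*

*Proof.* Translate the dyadic grids so that the Hessian measure $\mathsf H$ of $u_0$ charges none of their lines. Consider the squares $Q\subset D$ of a fine grid. The uncovered part of $D$ contributes arbitrarily little, by Lemma 4.2(b).

Near the graph over each $Q$ we have $w_Q\le w_m\le w_Q+\eta'$ for large $m$. Here $w_Q\ge0$ is a constant, and $\eta'$ can be made to vanish with the mesh. In this region, write $\Pi$ as the sum of independent Poisson processes with intensities $mw_Q$ and $m(w_m-w_Q)$. Lemma 4.2(b), applied on a fixed finite cover of $D$, shows that the second process contributes at most $C\sqrt{\eta'}a_m$ in total.

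For (a), it suffices to consider smooth $u$. Indeed, approximation from below on a slightly smaller open set gives pointwise convergence of the epigraph indicators. Lemma 4.6, rescaled to each $Q$, bounds the contribution of the first process by
$$a_m\Big\{\kappa\sum_Q\sqrt{w_Q}\,|Q|\,F\Big(|Q|^{-1}\int_Q\nabla^2u\Big)+o_{\mathbb P}(1)\Big\}.$$
As $\delta\to0$, the Hessian measures converge weakly, so $\int_Q\nabla^2u\to\mathsf H(Q)$. As the mesh tends to zero, $\mathsf H(Q)/|Q|$ converges almost everywhere to $\nabla^2u_0$. The integrands are bounded in $L_2$, because $F(H)^2\le\frac12\operatorname{tr}H$. So the sums converge to $\Omega_0$.

For (b), apply Lemma 4.7 to the first process on every square with $w_Q>0$, and add the perturbations. $\square$

### 4.5. Proof of Theorem 3.1

We have shown that $0<\kappa<\infty$. Let $N_n$ be an independent Poisson variable with mean $n$. Then $X_1,\dots,X_{N_n}$ form a Poisson process of intensity $nf$. Its normalized version $Z_n$ differs from $\sqrt n(P_n-P)$ by at most $|N_n-n|/\sqrt n$, which has mean at most $1$. Lemma 4.2(d) proves (a).

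For (b), it suffices to consider subsets of $K$. We may therefore add independent points outside $K$ and assume that $f$ has been extended continuously.

Fix $\eta>0$ and a convex body $A_0\subset K$. Put the origin in its interior and use the coordinates attached to $[-1,1]^3$. Apply Lemma 4.8(a) on the six facets. By (2.1), with probability tending to one,
$$|Z_n(A)|\le(\kappa\Omega_f(A_0)+\eta)a_n$$
throughout some Hausdorff neighborhood of $A_0$. The same holds if $A_0$ has empty interior, by Lemma 4.2(d) applied to a thin convex neighborhood. The compact convex subsets of $K$ form a compact space, so finitely many neighborhoods suffice. This gives the upper bound in probability.

For the lower bound, shrink $A_0$ slightly so that it lies in the interior of $K$. Average its gauge against a smooth density on rotations close to the identity, and add a small multiple of the Euclidean norm. The resulting gauges are smooth, with positive definite Hessians on the six planes. Their Hessians dominate the corresponding averages of the absolutely continuous part of the original Hessian, and these averages converge locally in $L_1$. So the approximation loses arbitrarily little of $\Omega_f(A_0)$.

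Apply Lemma 4.8(b) on each facet, with $\theta$ small. The perturbations vanish near the edges and convexity is a local property. They therefore define a convex body $A_n\subset K$ for large $n$, and $Z_n(A_n)\ge(\kappa\Omega_f(A_0)-\eta)a_n$ with probability tending to one.

This proves convergence in probability. The limit is finite by (a), and it is positive because $f>0$ on some ball. The bounded differences inequality gives
$$\mathbb P(|\mathbb D_n-\mathbb E\mathbb D_n|>t)\le2e^{-2t^2}.$$
Convergence in mean follows. For $t=\eta a_n$ the right side is summable in $n$, which gives almost sure convergence. $\square$

### 4.6. Proof of Proposition 3.1 and Theorem 3.2

Use the coordinates $(\pi,y/\varepsilon_n)$. The Poissonized sample then has intensity $mw_m$, where $m=n\varepsilon_n$, the $w_m$ are uniformly bounded, and $w_m\to\lambda$ uniformly on bounded sets. Note that $a_m/a_n\to(2/3)^{3/4}$. Let $\mathcal U_M=\{u\in\mathcal U:\|u\|_2\le M\}$, and let $S^\delta$ be the part of $S$ within distance $\delta$ of the boundary of its facet.

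**Control near the edges.** We use a dyadic decomposition of the kind found in Gao and Wellner (2017). Each open facet is a finite union of open parallelograms. Subdividing these dyadically toward their sides covers the facet by parallelograms $R$, with $3R$ inside the facet and $\sum_R|R|^{1/4}<\infty$.

For $u\in\mathcal U_M$ we have $\int_{3R}|u|\le3M|R|^{1/2}$. Sum Lemma 4.2(b) over a disjoint refinement of this cover. For $1\le M\le n$ we get
$$\mathbb E\sup_{\mathcal U_M}|Z_m(u;S)|\le C\sqrt M\,a_n. \tag{4.11}$$
For fixed $M$, dominated convergence in the same sum gives
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}a_n^{-1}\mathbb E\sup_{\mathcal U_M}|Z_m(u;S^\delta)|=0. \tag{4.12}$$
Similarly, affine scaling and the bound on Hessian masses in $\mathcal K$ give
$$\int_DF(\nabla^2u)\le C(|D|/|R|)^{1/2}\Big(\int_{3R}|u|\Big)^{1/2},\qquad D\subset R.$$
Hence $\Omega(u)\le C\|u\|_2^{1/2}$, and the contribution of $S^\delta$ to $\Omega$ vanishes uniformly on $\mathcal U_M$ as $\delta\downarrow0$.

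**The limit problem.** The set $\mathcal U_M$ is compact in $L_1$, and convergence in it is locally uniform inside the facets. By Jensen's inequality, the affine area over a union of grid squares is at most the grid sum used in the proof of Lemma 4.8. The two limits taken there, together with the edge estimate, show that $\Omega$ is upper semicontinuous on $\mathcal U_M$; compare Lutwak (1991).

The functional $\mathcal D$ is lower semicontinuous, strictly convex, and at least $c\|u\|_2^2$. Since $\Omega$ is concave, both maximizers exist and are unique. For $t>0$,
$$\Lambda(tu)=t^{1/2}\kappa_\lambda\Omega(u)-t^2\mathcal D(u).$$
Both maxima are therefore positive. Differentiating at $t=1$ gives $\Lambda(u_j^*)=3\mathcal D(u_j^*)$. Proposition 3.1 now follows from $\mathcal U^*\subset\mathcal U$ and uniqueness.

**The empirical criterion.** Put
$$\Lambda_n(A)=\varepsilon_n^{-2}\{(P_n-\lambda\mu)(A)-(P_n-\lambda\mu)(L_\lambda)\},\qquad\mathcal D_n(A)=\varepsilon_n^{-2}\int_{A\triangle L_\lambda}|f-\lambda|\,d\mu .$$
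Call $A$ *near* if $0$ is interior to $A$ and $|u_A|\le y_0$ on $S$. For such $A$ write $u=u_A/\varepsilon_n$. Uniformly over near sets,
$$\Lambda_n(A)=a_n^{-1}Z_m(u;S)-\mathcal D_n(A)+o_{\mathbb P}(1)(1+\|u\|_2). \tag{4.13}$$
To check the error term, apply Theorem 3.1(a) to the $|N_n-n|=O_{\mathbb P}(\sqrt n)$ points by which the two samples differ. Their counts in $A$ and $L_\lambda$ differ by at most
$$O_{\mathbb P}(\sqrt n\,\varepsilon_n)\|u\|_2+O_{\mathbb P}(n^{1/4}\log n),$$
whereas $n\varepsilon_n^2=n^{1/3}\log n$.

By $H$, we have $\mathcal D_n(A)\ge c\|u\|_2^2$. Apply Markov's inequality and (4.11) on dyadic ranges of $\|u\|_2$. For large $M$ this gives
$$\limsup_{n\to\infty}\mathbb P\big(\text{some near }A\text{ has }\|u\|_2>M\text{ and }\Lambda_n(A)\ge0\big)\le CM^{-3/2}. \tag{4.14}$$

On any part of $S$ where $|u|$ has a fixed bound, $H$ and dominated convergence show that the contributions to $\mathcal D_n(A)$ and $\mathcal D(u)$ differ by $o(1)$, uniformly. Combine this with Lemma 4.8(a). Given $\eta,\delta>0$, each $u_0\in\mathcal U_M$ has an $L_1$ neighborhood in $\mathcal U_M$ on which, with probability tending to one,
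$$a_n^{-1}Z_m(u;S\setminus S^\delta)\le\kappa_\lambda\Omega(u_0)+\eta,\qquad\mathcal D_n(A)\ge\mathcal D(u_0)-\eta. \tag{4.15}$$
By compactness, (4.12) and (4.13), every closed $\mathcal C\subset\mathcal U_M$ satisfies
$$\sup\{\Lambda_n(A):A\text{ near},\ u\in\mathcal C\}\le\max_{\mathcal C}\Lambda+o_{\mathbb P}(1). \tag{4.16}$$

**Competitors.** Fix $j$ and $\eta>0$. On each facet, dilate $u_j^*$ slightly about an interior point, mollify it, and add a small strictly convex quadratic. This gives a function $u$, smooth with positive definite Hessian near each closed facet, such that $\Lambda(u)\ge\Lambda(u_j^*)-\eta$. For $j=2,3$, subtracting a small constant also ensures $\int_Su=0$.

Let $\nu_i$ be the outer unit normal of $S_i$. Let $\tilde u_i$ be the maximum of the linear forms on $\mathbb R^3$ whose restrictions to the plane of $S_i$ are tangent to $u$ at a point of $S_i$. For large $n$,
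$$x\mapsto\max_i\{\langle x,\nu_i\rangle+\varepsilon_n\tilde u_i(x)\}/d_i$$
is the gauge of a convex body. Its magnified depth function is uniformly bounded, and it equals $u$ outside $S^{C\varepsilon_n}$.

Reserve a small square $D_0$ inside one facet, and fix a nonzero smooth $\psi\ge0$ supported in its interior. Apply Lemma 4.8(b), with small $\theta$, on finitely many grid squares that avoid $D_0$ and the edges and cover almost all of the rest of $S$. Add the resulting perturbations, and also $t\psi$, to the magnified depth function. For $|t|\le t_0$, with $t_0$ small and fixed, this defines convex bodies $A_{n,t}$.

The noise on the uncovered part of $S$, including $D_0$, is controlled by Lemma 4.2(b) and (4.12). With suitable choices, (4.13) therefore gives
$$\inf_{|t|\le t_0}\Lambda_n(A_{n,t})\ge\Lambda(u_j^*)-2\eta$$
with probability tending to one.

For $j=2,3$, Theorem 3.1(a) gives $\sup_{\mathcal A}|P_n-P|=o_{\mathbb P}(\varepsilon_n)$. Hence, uniformly in $t$,
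$$\mu(A_{n,t})-v_\lambda=-\varepsilon_n\Big(t\int\psi+o(1)\Big),\qquad P_n(A_{n,t})-p_\lambda=-\lambda\varepsilon_n\Big(t\int\psi+o_{\mathbb P}(1)\Big).$$
The first expression is continuous in $t$. The second is monotone, and almost surely its jumps have size at most $1/n$. So we can choose $t=o_{\mathbb P}(1)$ with $\mu(A_{n,t})=v_\lambda$ when $j=3$, or with $p_\lambda\le P_n(A_{n,t})\le p_\lambda+1/n$ when $j=2$. For $j=1$ take $t=0$.

The definition of $L_{j,n}$ now gives $\Lambda_n(L_{j,n})\ge\Lambda_n(A_{n,t})-1/(n\varepsilon_n^2)$. As $\eta$ is arbitrary,
$$\Lambda_n(L_{j,n})\ge\Lambda(u_j^*)-o_{\mathbb P}(1). \tag{4.17}$$
For $j=2,3$, the same comparison gives
$$\mu(L_{j,n})\le v_\lambda+o_{\mathbb P}(\varepsilon_n),\qquad P(L_{j,n})\ge p_\lambda-o_{\mathbb P}(\varepsilon_n). \tag{4.18}$$

**Conclusion.** By (4.17) and Theorem 3.1(a), $\int_{L_{j,n}\triangle L_\lambda}|f-\lambda|\,d\mu\to0$ in probability. Since $\mu(|f-\lambda|\le t)\to0$ as $t\downarrow0$, the volume of $L_{j,n}\triangle L_\lambda$ tends to zero. For convex sets approaching a convex body this implies Hausdorff convergence. Thus $\sup_S|u_{L_{j,n}}|\to0$ in probability.

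By (4.14), $\hat u=u_{L_{j,n}}/\varepsilon_n$ has $\|\hat u\|_2=O_{\mathbb P}(1)$. For $j=2,3$, (4.18) then gives $\int_S\hat u=o_{\mathbb P}(1)$.

Fix $M$ and $\eta>0$, and let $\mathcal C=\{u\in\mathcal U_M:\|u-u_j^*\|_1\ge\eta\}$. For $j=2,3$ impose also $|\int_Su|\le\eta'$. If $\eta'$ is small, then compactness, upper semicontinuity and uniqueness give $\max_{\mathcal C}\Lambda<\Lambda(u_j^*)$. By (4.16) and (4.17), $\mathbb P(\hat u\in\mathcal C)\to0$. This proves the first limit of the theorem.

The second limit follows because the Jacobian $(1+y/d_i)^{-4}$ tends to one uniformly on the symmetric difference. Finally, apply (4.15) at $u_0=u_j^*$. Its second inequality gives $\mathcal D_n(L_{j,n})\ge\mathcal D(u_j^*)-o_{\mathbb P}(1)$. Its first inequality, with (4.12), (4.13) and (4.17), gives the reverse bound. $\square$

### 4.7. Proof of Theorem 3.3

For $f\in\mathcal P_B$ and $0<t\le\lambda/2$, the margin condition and optimality of $L_{1,n}$ give
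$$t\{\mu(L_{1,n}\triangle L_\lambda)-Bt\}\le\int_{L_{1,n}\triangle L_\lambda}|f-\lambda|\,d\mu\le2\mathbb D_n/\sqrt n .$$
Take $t=\rho_n$ and apply Theorem 3.1(a). This proves the upper bound.

For the lower bound, a dilation allows us to assume $\lambda=3/(16\pi)$. Put $r^2=c_1\rho_n$, with $c_1$ small. Circumscribe about the unit ball the polytope whose facet normals form a maximal $r$-separated subset of the sphere. Dilate it to volume $4\pi/3$ and call the result $L$. This polytope has $O(r^{-2})$ facets of diameter $O(r)$, and its Hausdorff distance from the ball is $O(r^2)$.

The functions $f_n(x)=\lambda(2-\|x\|_L)_+$ are uniformly Lipschitz densities with level set $L$. They converge uniformly and belong to $\mathcal P_B$ for large $B$. Use the coordinates attached to $[-1,1]^3$.

Apply Lemma 4.8(b) to the unit ball, with $\theta=1/6$. It gives a convex body $A_n$ within distance $o(n^{-1/3})$ of the ball such that $Z_n(A_n)\ge3c_2a_n$ with probability tending to one. Here $c_2>0$ is absolute. Also
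$$\int_{A_n\triangle L}|f_n-\lambda|\,d\mu\le Cr^4=Cc_1^2a_n/\sqrt n .$$
For small $c_1$, comparison of $L_{1,n}$ with $A_n$ therefore gives, with probability tending to one,
$$Z_n(L_{1,n})-Z_n(L)\ge2c_2a_n. \tag{4.19}$$

We show that no $A\in\mathcal A$ with $\mu(A\triangle L)\le\epsilon r^2$ has such a large increment, if $\epsilon$ is small. These sets are uniformly Hausdorff close to the ball. So $u=u_A-u_L$ has $L_1$ norm at most $C\epsilon r^2$ on a fixed neighborhood of each face of the cube.

Divide the faces into squares $Q$ of side comparable to $\delta r$. Call $Q$ *flat* if $u_L$ is affine on $3Q$. The projected edges of $L$ have total length $O(1/r)$, so the other squares have total area at most $C\delta$. By Lemma 4.2(b), they contribute at most $C\delta^{1/4}a_n$ with probability tending to one.

For a flat square, $u$ is convex on $3Q$. Put $v=\epsilon\delta^2r^4$, so that $nv$ grows at least like a positive power of $n$. Apply Lemma 4.2(b) and (4.3) after shearing and scaling, and take a union over all flat squares and all dyadic ranges of $v+\int_{3Q}|u|$. With probability tending to one, for all these $A$ and $Q$,
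$$|Z_n(u_A;Q)-Z_n(u_L;Q)|\le Ca_n\Big(v+\int_{3Q}|u|\Big)^{1/2}.$$
There are $O((\delta r)^{-2})$ squares. By Cauchy–Schwarz,
$$|Z_n(A)-Z_n(L)|\le Ca_n\big(\delta^{1/4}+\sqrt\epsilon/\delta\big).$$
Choose $\delta$, and then $\epsilon$, so that the right side is at most $c_2a_n$. By (4.19), $\mu(L_{1,n}\triangle L)>\epsilon c_1\rho_n$ with probability tending to one. $\square$
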